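\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\obj}{\operatorname{OBJ}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks
\begin{document}

\title{Strong linearizations of the quadratic binary optimization problem need many general constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quadratic binary optimization problem in $n$ variables can be linearized with $O(n)$ constraints besides the bounds on the variables. For one given objective, such a model can even match the LP bound of the standard linearization. We show that this strength cannot be retained when the linear term or the side constraints vary, whatever multipliers and auxiliary variables are used. If the products form a bipartite graph of girth at least eight with edge set $E$, then every linearization of size $N$ with $m$ general constraints that is as strong as the standard one satisfies $m+n=\Omega(|E|/\log^3N)$. This holds for all nonzero weights and is optimal up to the logarithmic factor. In the worst case, $n^{4/3-\varepsilon}$ general constraints therefore require $2^{\Omega(n^{\varepsilon/3})}$ variables. Further, polynomial-size linearizations with $O(n)$ general constraints that do not depend on the linear term need $2^{\Omega(n/\log^9n)}$ branch-and-bound nodes on instances that the standard linearization solves at the root. The method also gives a superlinear lower bound on the number of variables in polynomial-size extended formulations of a classical $0/1$ polytope.
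\end{abstract}

\section{Introduction}

Given a symmetric $n\times n$ matrix $Q=(q_{ij})$ with zero diagonal and a vector $c\in\R^n$, the {\it quadratic unconstrained binary optimization problem} (QUBO) asks to
\begin{align*}
\text{Maximize}\quad & x^TQx+c^Tx\\
\text{Subject to:}\quad & x\in\{0,1\}^n.
\end{align*}
Adding side constraints $x\in K$, for a polyhedron $K$, gives the constrained problem QBOP. The {\it support graph} of $Q$ has the vertices $1,\ldots,n$ and an edge $ij$ whenever $q_{ij}\neq0$.

The {\it standard linearization} GW of Glover and Woolsey~\cite{gw} spends a few constraints on each edge of this graph, and its linear programming (LP) relaxation gives the roof duality bound~\cite{hhs}. Much work has gone into obtaining the same bound with fewer {\it general constraints}, that is, constraints other than bounds on single variables. Their number is the order of a simplex basis. Glover's compact linearization~\cite{glover} has $O(n)$ of them, and it can be tuned to attain the roof duality bound~\cite{afg,hm}. Punnen and Kaur~\cite{pk} keep the product variables of GW and aggregate its constraints into $2n$ general constraints. Their model is valid for all positive multipliers. Optimal dual multipliers reproduce the bound of GW, up to an adjustment of the multipliers that vanish.

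These tuned models are computed from a dual solution for one objective function. The guarantee does not extend to a new linear term, as met in Lagrangian relaxation and column generation, or to new side constraints. This raises a basic question. {\it Can a polynomial-size linearization with $O(n)$ general constraints be as strong as GW for every linear term?} The model may depend on $Q$ in any way and may have many more variables than GW.

Lower bounds on extension complexity~\cite{yan}, such as that of Aprile, Faenza, Fiorini, Huynh and Macchia~\cite{aprile} for stable sets in bipartite graphs, cannot answer this question. They count variable bounds as inequalities, and by that count the aggregated models of~\cite{pk} are as large as GW up to a constant factor. The closest earlier result we know is due to Conforti, Di Summa and Faenza~\cite{cdf}. It concerns the dual parameter, the number of variables in a formulation with polynomially many inequalities. By counting faces, they show that linearly many additional variables can be necessary. A $0/1$ polytope in $\R^n$ has $n^{O(n)}$ facets~\cite{ziegler}, so this count cannot give a superlinear bound for such a polytope.

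In this paper we answer the question in the negative. Suppose the support graph is bipartite, has girth at least eight, and has edge set $E$. We prove in Theorem~\ref{main} that every linearization that is as strong as GW satisfies
\[
m+n=\Omega\bigl(|E|/\log^3N\bigr),
\]
where $m$ is its number of general constraints and $N$ is its total size. Thus, on {\it every} such instance, no polynomial-size model reduces $m+n$ by more than a polylogarithmic factor compared with GW. These graphs can have $\Omega(n^{4/3})$ edges. We then show that the loss of strength is costly: with $O(n)$ general constraints, branch-and-bound can need $2^{\Omega(n/\log^9n)}$ nodes where GW needs one (Theorem~\ref{bb}). Finally, we prove that the edge variables in the formulation of Balas and Pulleyblank~\cite{bp} for matchable vertex sets are essentially unavoidable (Theorem~\ref{vars}). We know of no earlier superlinear lower bound on the number of general constraints, or of variables, that holds for all formulations of polynomial size.

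The proofs start from Yannakakis' factorization argument~\cite{yan}, applied to the matrix studied in~\cite{aprile}. We must bound the {\it dimension} spanned by the nonnegative factors rather than their number. A random choice of binary points shows that each factor lives on a few neighbourhoods in the graph. These neighbourhoods overlap, so different factors could cancel, and the main step is a splitting theorem that controls such cancellation (Theorem~\ref{split}). It builds on the scaling method for design matrices of Barak, Dvir, Wigderson and Yehudayoff~\cite{bdwy}, in the block form of Dvir, Garg, Oliveira and Solymosi~\cite{dgos}.

\section{Basic models and strong linearizations}

Throughout, $n\geq2$, vector spaces are real and finite-dimensional, and $\log$ has base two. The standard linearization is
\begin{align*}
\text{GW:\quad Maximize}\quad & \sum_{i,j:\,q_{ij}\neq0}q_{ij}y_{ij}+c^Tx\\
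\text{Subject to:}\quad & x_i+x_j-1\leq y_{ij},\quad y_{ij}\leq x_i,\quad y_{ij}\leq x_j,\quad y_{ij}\geq0 \quad\text{whenever } q_{ij}\neq0,\\
& x\in\{0,1\}^n.
\end{align*}

Let us now define the class of models to be compared with GW. We consider polyhedra described by bounds on single variables, possibly infinite, and by $m$ general constraints, which may be equations or inequalities. The {\it size} of such a description is the number of variables plus $m$. A {\it linearization} of $Q$ consists of such a polyhedron $P$ in variables $(x,y)$, with $x\in[0,1]^n$, and an affine function $z(x,y)$, such that
\begin{equation}\label{valid}
\text{for each $x\in\{0,1\}^n$ there is a $y$ with $(x,y)\in P$ and $z(x,y)=x^TQx$.}
\end{equation}
Here $P$ is the feasible region of the LP relaxation. A correct model has further properties, but we use only~\eqref{valid}. The definition covers the compact linearizations and both the precise and the optimality restricted models of~\cite{pk}. The coefficients are arbitrary real numbers.

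Write $\obj(P,c)=\sup\{z(x,y)+c^Tx:(x,y)\in P\}$, and let $\overline{GW}$ be the LP relaxation of GW. A linearization is {\it strong} if $\obj(P,c)\leq\obj(\overline{GW},c)$ for all $c\in\R^n$.

It is convenient to express strength by the roofs of~\cite{hhs}. For each edge $ij$ of the support graph choose
\[
\pi_{ij}\in\{x_i(1-x_j),\,x_j(1-x_i)\}\ \text{ if } q_{ij}>0,\qquad
\pi_{ij}\in\{x_ix_j,\,(1-x_i)(1-x_j)\}\ \text{ if } q_{ij}<0.
\]
The quadratic terms cancel in
\begin{equation}\label{roof}
\ell(x)=x^TQx+\sum_{\text{edges } ij}2|q_{ij}|\,\pi_{ij}(x).
\end{equation}
We call the resulting affine function $\ell$ a {\it basic roof}.

\begin{lemma}\label{equiv}
Fix any $c^0\in\R^n$. For a linearization $(P,z)$ of $Q$, the following are equivalent.
\begin{enumerate}
\item[(a)] It is strong.
\item[(b)] The inequality $z\leq\ell(x)$ holds on $P$ for every basic roof $\ell$.
\item[(c)] For every polyhedron $K$, its LP bound for $c^0$ with the side constraints $x\in K$ is at most the corresponding bound of GW.
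\end{enumerate}
\end{lemma}
\begin{proof}
For fixed $x\in[0,1]^n$, the largest value of $\sum q_{ij}y_{ij}$ in $\overline{GW}$ is the minimum of $\ell(x)$ over all basic roofs. Hence (b) implies (a) and (c). Taking $K$ to be a single point shows that (c) implies (b). Finally, write a basic roof as $\ell(x)=\ell(0)-c^Tx$. Then $\obj(\overline{GW},c)\leq\ell(0)$, so (a) implies (b).
\end{proof}

By (c), lower bounds for strong linearizations also apply to models whose multipliers are tuned to $(Q,c^0)$, once they are to match GW under arbitrary side constraints.

Three simple models show what can be expected of such a bound. First, one general constraint per edge suffices for strength. Replace $x_ix_j$ by $x_i-y_{ij}$ with $y_{ij}\geq x_i-x_j$ if $q_{ij}>0$, and by $y_{ij}$ with $y_{ij}\geq x_i+x_j-1$ if $q_{ij}<0$, where $y_{ij}\geq0$ in both cases. Second, writing $x$ as a convex combination of all $2^n$ binary points gives a strong linearization with $n+1$ general constraints. So the size must enter the bound. Third, for a single $c$ and no side constraints, any model matches GW after adding the constraint $z+c^Tx\leq\obj(\overline{GW},c)$. So either $c$ or $K$ must be allowed to vary.

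\section{Splitting vectors into blocks}

This section contains the linear algebra needed later. Let $J$ be a finite set and let $W=\bigoplus_{v\in J}W_v$. For $a\in W$, we write $a_v$ for its part in $W_v$, and we say that $a$ is {\it supported on} a subset of $J$ if $a_v=0$ outside that subset. A {\it product subspace} is one of the form $Y=\bigoplus_vY_v$ with $Y_v\subseteq W_v$. The quotient $W/Y=\bigoplus_vW_v/Y_v$ is again a direct sum indexed by $J$.

We fix a finite family of {\it blocks} $J_\beta\subseteq J$ such that
\begin{equation}\label{design}
|J_\beta\cap J_{\beta'}|\leq1\quad\text{for all }\beta\neq\beta'.
\end{equation}

\subsection{Light block systems}

A {\it block system} in $W$ is a family $\B=(B_\beta)$ of subspaces, where the vectors of $B_\beta$ are supported on $J_\beta$. Put
\[
|\B|=\sum_\beta\dim B_\beta,\qquad \B\cap Y=(B_\beta\cap Y)_\beta,\qquad \df(\B)=|\B|-\dim\sum_\beta B_\beta .
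\]
Thus $\df(\B)$ is the dimension of the kernel of the sum map $\bigoplus_\beta B_\beta\to W$. For $\kappa>0$, we call $\B$ {\it $\kappa$-light} if
\[
\kappa\,|\B\cap Y|\leq\dim Y\quad\text{for every product subspace }Y.
\]
Shrinking the spaces $B_\beta$ preserves this property. Taking $Y=\bigoplus_v\R b_v$, we see that in a $\kappa$-light system
\begin{equation}\label{spread}
\text{every nonzero $b\in B_\beta$ has $b_v\neq0$ for at least $\kappa$ indices $v$.}
\end{equation}

The next lemma is a variant of the rank bound in~\cite{dgos} for spaces of unequal dimensions. Its proof follows the same plan, a scaling followed by a trace estimate. The scaling argument is the one familiar from Brascamp--Lieb theory~\cite{bcct}.

\begin{lemma}\label{light}
If $\B$ is $\kappa$-light, then $\df(\B)\leq|\B|/\kappa$.
\end{lemma}
\begin{proof}
Discard the zero spaces $B_\beta$ and assume that some space remains. Give $W$ an inner product for which the $W_v$ are orthogonal, let $d=\dim W$, and fix $\theta>1/\kappa$. Let the columns of $M_\beta$ form a basis of $B_\beta$. Let $\mathcal G$ be the set of symmetric operators $g$ with $0\prec g\preceq I$ that map each $W_v$ to itself. Define
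\[
\Psi(g)=\sum_\beta\ln\det(M_\beta^TgM_\beta)-\theta\ln\det g\qquad(g\in\mathcal G).
\]

We first show that $\Psi$ attains its minimum. It suffices to show that $\Psi$ is unbounded above along every sequence in $\mathcal G$ with $\det g\to0$. For each member of the sequence, take an orthonormal eigenbasis whose vectors each lie in one $W_v$, with eigenvalues $\lambda_1\leq\dots\leq\lambda_d\leq1$. Pass to a subsequence along which these bases converge to a basis $e_1,\ldots,e_d$. Each $Y_j=\operatorname{span}(e_1,\ldots,e_j)$ is a product subspace.

Let $I_\beta$ be the set of indices $j$ with $B_\beta\cap Y_j\neq B_\beta\cap Y_{j-1}$. In the coordinates $e_1,\ldots,e_d$, the space $B_\beta$ has a basis whose last nonzero entries occupy the positions in $I_\beta$. So the minor of $M_\beta$ on the rows $I_\beta$ is nonzero in these coordinates, and it is eventually bounded away from zero in the converging bases. Put $\tau_j=-\ln\lambda_j$ and $n_j=|\{\beta:j\in I_\beta\}|$. The Cauchy--Binet formula gives
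\[
\Psi(g)\geq-\sum_jn_j\tau_j+\theta\sum_j\tau_j-O(1).
\]
Now $n_1+\dots+n_j=|\B\cap Y_j|\leq j/\kappa$ and $\tau_1\geq\dots\geq\tau_d\geq0$. Summation by parts yields $\sum_jn_j\tau_j\leq\kappa^{-1}\sum_j\tau_j$. Since $\sum_j\tau_j=-\ln\det g\to\infty$, we get $\Psi(g)\to\infty$ along the subsequence.

Let $g$ be a minimizer. Let $\Pi_\beta$ be the orthogonal projection onto $g^{1/2}B_\beta$, a space that is still supported on $J_\beta$, and put $\Pi=\sum_\beta\Pi_\beta$. For a unit vector $b\in W_v$ and $0<\epsilon<1$, the operator $g'=g^{1/2}(I-\epsilon bb^T)g^{1/2}$ belongs to $\mathcal G$. Therefore
\[
0\leq\Psi(g')-\Psi(g)=\sum_\beta\ln(1-\epsilon\,b^T\Pi_\beta b)-\theta\ln(1-\epsilon).
\]
Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $b^T\Pi b\leq\theta$. So each diagonal block of $\Pi$ satisfies $0\preceq\Pi_{vv}\preceq\theta I$.

For $\beta\neq\beta'$, condition~\eqref{design} gives $\tr(\Pi_\beta\Pi_{\beta'})=\sum_v\tr\bigl((\Pi_\beta)_{vv}(\Pi_{\beta'})_{vv}\bigr)$. Since $\tr\Pi=|\B|$, it follows that
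\[
\tr(\Pi^2)\leq|\B|+\sum_v\tr\bigl((\Pi_{vv})^2\bigr)\leq(1+\theta)|\B|.
\]
Hence $\dim\sum_\beta B_\beta=\operatorname{rank}\Pi\geq(\tr\Pi)^2/\tr(\Pi^2)\geq(1-\theta)|\B|$. Now let $\theta$ decrease to $1/\kappa$.
\end{proof}

\subsection{The splitting theorem}

Let $\Lambda$ be a positive integer. A {\it $\Lambda$-split vector} is a vector $a\in W$ together with a set $I(a)$ of at most $\Lambda$ indices, such that the blocks $J_\beta$, $\beta\in I(a)$, are pairwise disjoint and $a$ is supported on their union. Its {\it components} $a^\beta$ are its restrictions to these blocks. We put $a^\beta=0$ for $\beta\notin I(a)$. A family of split vectors may contain the same vector several times, with different index sets.

The blocks may be large, and the blocks of different vectors may overlap. Nevertheless, if the vectors span a small space, then so do their components on single indices.

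\begin{theorem}\label{split}
Suppose a finite family of $\Lambda$-split vectors spans a space $L$ of dimension $r$. Then there is a product subspace $Z$ with $\dim Z\leq4\Lambda^2(\Lambda+1)\,r$ that contains every component supported on a single index of $J$.
\end{theorem}
\begin{proof}
Put $\kappa=2\Lambda(\Lambda+1)$. We maintain a subfamily $\mathcal T$ and a product subspace $Z$, starting from $\mathcal T=\emptyset$ and $Z=0$. A bar denotes the image in $W/Z$. Define
\[
B_\beta=\operatorname{span}\{\bar a^\beta:a\in\mathcal T\},\qquad
X=\operatorname{span}\{(\bar a^\beta)_\beta:a\in\mathcal T\}\subseteq\bigoplus_\beta B_\beta .
\]
The sum map sends $X$ into $\bar L$. We keep the system $\B=(B_\beta)$ $\kappa$-light in $W/Z$.

{\it One step.} Suppose some member $a$ of the family has $\bar a^\beta\notin B_\beta$ for some $\beta$. Add $a$ to $\mathcal T$, and call the enlarged objects $\B^+$ and $X^+$. Then
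\[
\dim X^+=\dim X+1,\qquad|\B^+|\leq|\B|+\Lambda.
\]
Choose a product subspace $Y$ of $W/Z$ that maximizes $\kappa|\B^+\cap Y|-\dim Y$. Put $\D=(D_\beta)=\B^+\cap Y$ and $s=|\D|$. Comparison with the zero subspace gives
\begin{equation}\label{cost}
\dim Y\leq\kappa s.
\end{equation}
Replace $Z$ by the preimage of $Y$ in $W$, and denote the new objects by $\B'$, $X'$ and $\bar L'$. Then $|\B'|=|\B^+|-s$. The system $\B'$ is $\kappa$-light, because for every product subspace $Y'\supseteq Y$ the choice of $Y$ gives
\[
\kappa\,|\B'\cap(Y'/Y)|=\kappa\bigl(|\B^+\cap Y'|-|\B^+\cap Y|\bigr)\leq\dim(Y'/Y).
\]

{\it The absorbed part has few relations.} We claim that
\begin{equation}\label{defect}
\df(\D)\leq(\Lambda+1)s/\kappa.
\end{equation}
The system $\D$ arises from the $\kappa$-light system $\B\cap Y$ by adding at most $\Lambda$ dimensions. So $\df(\D)\leq s/\kappa+\Lambda$ by Lemma~\ref{light}, and it suffices to show that $\df(\D)>0$ implies $s\geq\kappa$.

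Take a nontrivial relation $\sum_\beta d_\beta=0$ with $d_\beta\in D_\beta$. The blocks indexed by $I(a)$ are disjoint, so $d_\beta\neq0$ for some $\beta\notin I(a)$. This vector lies in $B_\beta$, and by~\eqref{spread} it is nonzero at $\kappa$ or more indices $v$. At each of them, some other $d_{\beta'}$ is nonzero. By~\eqref{design}, different indices $v$ require different $\beta'$. Hence $s\geq\kappa$, which proves~\eqref{defect}.

{\it The number of steps.} The kernel of $X^+\to X'$ is $X^+\cap\bigoplus_\beta D_\beta$. The sum map sends this kernel into $\bar L\cap Y$, a space of dimension $\dim\bar L-\dim\bar L'$. Therefore
\[
\dim X^+-\dim X'\leq\dim\bar L-\dim\bar L'+\df(\D).
\]
By~\eqref{defect}, each step increases $\dim X-\dim\bar L$ by at least $1-(\Lambda+1)s/\kappa$. This quantity starts at $-r$. After any step it is at most $\df(\B)\leq|\B|/\kappa$, where $\B$ is the current system.

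No member of the family is added twice, so the process stops, say after $t$ steps with values $s_1,\ldots,s_t$ of $s$. For the final system $\B$ we have $|\B|+\sum_is_i\leq\Lambda t$. Thus
\[
t-r\leq\frac{|\B|}{\kappa}+\frac{\Lambda+1}{\kappa}\sum_is_i\leq\frac{(\Lambda+1)\Lambda t}{\kappa}=\frac t2 .
\]
So $t\leq2r$, and~\eqref{cost} gives $\dim Z\leq\kappa\sum_is_i\leq2\kappa\Lambda r=4\Lambda^2(\Lambda+1)r$.

At termination, $\bar a^\beta\in B_\beta$ for every member $a$ and every $\beta$. If $a^\beta$ is supported on a single index, then $\bar a^\beta=0$ by~\eqref{spread}, since $\kappa>1$. Hence $a^\beta\in Z$.
\end{proof}

\section{Linear programming relaxations}

In this section $G=(U\cup V,E)$ is a bipartite graph with at most $n$ vertices and girth at least eight, that is, with no cycle of length four or six. Edges are written $uv$ with $u\in U$ and $v\in V$, and $\Gamma$ denotes neighbourhoods. The girth condition has two consequences.
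\begin{enumerate}
\item[(G1)] Two vertices have at most one common neighbour.
\item[(G2)] If $w\in U$ and $v\in V\setminus\Gamma(w)$, then $v$ has at most one neighbour at distance two from $w$.
\end{enumerate}
A set $A\subseteq U$ is {\it local} if it is empty or consists of a vertex $w$ and some vertices at distance two from $w$. Let $x^A$ be the incidence vector of $A\cup\Gamma(A)$. Given $F\subseteq E$, define the slack vector $s^A\in\{0,1\}^F$ by $s^A_{uv}=x^A_v-x^A_u$. Thus $s^A_{uv}=1$ exactly when $v\in\Gamma(A)$ and $u\notin A$.

\subsection{The rank of a set of nonnegative generators}

\begin{theorem}\label{rank}
There is an absolute constant $C_0\geq1$ with the following property. Let $F\subseteq E$ and $N\geq n$. Suppose at most $N$ nonnegative vectors in $\R^F$ generate a cone that contains $s^A$ for every local set $A$. If they span a space of dimension $r$, then
\[
|F|\leq C_0\,(r+n)\log^3N.
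\]
\end{theorem}
\begin{proof}
For $a\in\R^F$ and $v\in V$, let $a_v$ be the restriction of $a$ to the edges of $F$ at $v$. Choose $J\subseteq V$ and $R\subseteq U$ by including each vertex independently with probability $1/2$. For $w\in U$, define the local set
\[
A_w=\{w\}\cup\bigl(R\cap\Gamma(\Gamma(w)\setminus J)\bigr).
\]
By (G1),
\begin{equation}\label{private}
\text{no vertex of $A_w\setminus\{w\}$ has a neighbour in $\Gamma(w)\cap J$.}
\end{equation}
Call a generator $a$ {\it usable for $w$} if it vanishes wherever $s^{A_w}$ does. Since the generators are nonnegative, $s^{A_w}$ is a combination of generators usable for $w$.

For a generator $a$ and a vertex $w\in U$, consider the following two sets, which do not depend on $J$ or $R$:
\begin{align*}
T(a,w)&=\{v\in\Gamma(w):a_v\neq0\},\\
S(a,w)&=\{u:\ u\text{ is at distance two from }w,\text{ and }a_v\neq0\text{ for some }v\in\Gamma(u)\setminus\Gamma(w)\}.
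\end{align*}
We show that $a$ is unlikely to be usable for $w$ if either set is large.

For each $v\in T(a,w)$, pick an edge $u_vv$ on which $a$ is positive. Usability requires $u_v\notin A_w$, so it is impossible if some $u_v$ equals $w$. Otherwise the $u_v$ are distinct by (G1). The events ``$v\notin J$ and $u_v\in R$'' are then independent, each has probability $1/4$, and each puts $u_v$ in $A_w$. So $a$ is usable with probability at most $(3/4)^{|T(a,w)|}$.

If $a$ is usable and $a_v\neq0$, then $v\in\Gamma(A_w)$. By (G2), this implies
\begin{equation}\label{inside}
S(a,w)\subseteq A_w\setminus\{w\}\subseteq R.
\end{equation}
So $a$ is usable with probability at most $2^{-|S(a,w)|}$.

Let $\lambda=\lceil\log_{4/3}(4N^2)\rceil$. There are at most $N^2$ pairs $(a,w)$. With probability at least $3/4$, therefore, both sets have at most $\lambda$ elements whenever $a$ is usable for $w$. Let $F_J$ be the set of edges of $F$ with an end in $J$. Its expected size is $|F|/2$, so $|F_J|\geq|F|/4$ with probability at least $1/3$. Fix an outcome $(J,R)$ with both properties.

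We now restrict all vectors to $F_J$. Write $\R^{F_J}=\bigoplus_{v\in J}W_v$, where $W_v$ holds the coordinates of the edges at $v$. Use the blocks
\[
J_u=\Gamma(u)\cap J\quad(u\in U),\qquad J_v=\{v\}\quad(v\in J).
\]
They satisfy~\eqref{design} by (G1). If $a$ is usable for $w$, its restriction is supported on the blocks $J_v$, $v\in T(a,w)\cap J$, and $J_u$, $u\in S(a,w)$. By~\eqref{private} and~\eqref{inside}, the latter blocks avoid $\Gamma(w)$, and by (G2) they are then pairwise disjoint. So each usable pair gives a $\Lambda$-split vector with $\Lambda=2\lambda$.

Theorem~\ref{split} provides spaces $Z_v\subseteq W_v$ with $\sum_v\dim Z_v\leq4\Lambda^2(\Lambda+1)r$, such that $a_v\in Z_v$ whenever $a$ is usable for $w$ and $v\in\Gamma(w)\cap J$. Hence $(s^{A_w})_v\in Z_v$ for every edge $wv\in F_J$. By~\eqref{private}, this vector has a zero at $wv$ and ones at the other edges of $F$ at $v$. For fixed $v$, the differences of these vectors show that $\dim Z_v\geq\deg_F(v)-1$. Summing over $v\in J$, we obtain
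\[
|F|/4-n\leq4\Lambda^2(\Lambda+1)r.
\]
Since $\Lambda=O(\log N)$, the theorem follows.
\end{proof}

\subsection{The number of general constraints}

The next lemma uses the factorization argument of~\cite{yan}. The additional observation is that the rank of the matrix of reduced costs is controlled by the number of general constraints.

\begin{lemma}\label{lp}
Let $F\subseteq E$ and $N\geq n$. Let $P$ be a polyhedron of size at most $N$ with at most $m$ general constraints, whose variables include $x_i$ for $i\in U\cup V$. Suppose that
\begin{enumerate}
\item[(i)] for every local set $A$, some point of $P$ agrees with $x^A$ on $U\cup V$, and
\item[(ii)] $x_u\leq x_v$ holds on $P$ for every $uv\in F$.
\end{enumerate}
Then $|F|\leq2C_0\,(m+n)\log^3N$.
\end{lemma}
\begin{proof}
After adding slack variables, $P=\{\xi:M\xi=b,\ \alpha\leq\xi\leq\omega\}$, where $M$ has at most $m$ rows and at most $N$ columns. Let $\xi^0\in P$ be a point given by (i) for $A=\emptyset$. For $e=uv\in F$, write $x_v-x_u=g_e^T\xi$. By (ii), this function attains its minimum value $0$ on $P$ at $\xi^0$. LP duality gives
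\[
g_e=M^T\eta_e+\rho_e,
\]
where $\rho_{ek}>0$ only if $\xi^0_k=\alpha_k$, and $\rho_{ek}<0$ only if $\xi^0_k=\omega_k$. For all $\xi\in P$ we then have
\begin{equation}\label{factor}
g_e^T\xi=\sum_k\rho_{ek}(\xi_k-\xi^0_k).
\end{equation}
The $k$th term vanishes unless $\xi^0_k$ equals exactly one of its two bounds. For those $k$, put $\sigma_k=1$ if it is the lower bound and $\sigma_k=-1$ if it is the upper bound. Then the vector $(\sigma_k\rho_{ek})_{e\in F}$ and the number $\sigma_k(\xi_k-\xi^0_k)$ are nonnegative. By (i) and~\eqref{factor}, these vectors generate a cone that contains $s^A$ for every local $A$.

The vectors $g_e$ span a space of dimension at most $n$, so the matrix $(\rho_{ek})$ has rank at most $m+n$. Now apply Theorem~\ref{rank}.
\end{proof}

We are now ready for the main result.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Suppose the support graph of the $n\times n$ matrix $Q$ has an induced bipartite subgraph $G=(U\cup V,E)$ of girth at least eight. Then every strong linearization of $Q$ of size $N$ with $m$ general constraints satisfies
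\[
m+n\geq\frac{|E|}{C\log^3N}.
\]
\end{theorem}
\begin{proof}
Let $(P,z)$ be a strong linearization. Use bounds to fix $x_i=0$ for all $i\notin U\cup V$. For every edge of the support graph with an end $i\notin U\cup V$, choose a product in~\eqref{roof} that has the factor $x_i$. All these products now vanish.

Next we complement some variables of $G$, replacing $x_i$ by $1-x_i$ and keeping the name $x_i$ for the new variable. This changes neither $m$ nor $N$. Call an edge $uv\in E$ {\it positive} if its two possible products in~\eqref{roof} are now $x_u(1-x_v)$ and $x_v(1-x_u)$. Otherwise they are $x_ux_v$ and $(1-x_u)(1-x_v)$. Under a uniformly random complementation, each edge is positive with probability $1/2$. So we may assume that the set $F$ of positive edges has $|F|\geq|E|/2$.

Let $\ell_0$ be the basic roof that uses $x_u(1-x_v)$ for $uv\in F$ and $x_ux_v$ for $uv\in E\setminus F$. Add the equation $z=\ell_0(x)$, and call the resulting polyhedron $P'$. We verify the hypotheses of Lemma~\ref{lp} for $P'$ and the graph $G^+=(U\cup V,F)$.

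Let $A$ be local in $G^+$, and form $x^A$ in $G^+$. The products $x_u(1-x_v)$, $uv\in F$, vanish at $x^A$. If $x^A_u=x^A_v=1$ with $u\in U$ and $v\in V$, then $G^+$ contains a path of length at most five from $u$ to $v$. An edge $uv\in E\setminus F$ would close a cycle of length at most six in $G$. So the products $x_ux_v$, $uv\in E\setminus F$, vanish as well. Thus $\ell_0$ equals the quadratic function at this point, and~\eqref{valid} gives (i).

Changing the product chosen for a single edge $uv\in F$ gives the basic roof $\ell_0+2|q_{uv}|(x_v-x_u)$. By Lemma~\ref{equiv}, it is at least $z=\ell_0$ on $P'$. This gives (ii).

Lemma~\ref{lp} now yields $|E|/2\leq2C_0(m+1+n)\log^3(N+1)$, and the theorem follows.
\end{proof}

When $G$ is the whole support graph, $|E|$ general constraints suffice, so the bound is optimal up to the factor $O(\log^3N)$. No assumption is made on the signs or the magnitudes of the nonzero $q_{ij}$.

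For the worst case we use the following result of Benson~\cite{benson}. For every prime power $p$, there is a $(p+1)$-regular bipartite graph $H_p$ of girth eight with $2(p+1)(p^2+1)$ vertices.

\begin{corollary}\label{worst}
For every $n$ there is an $n\times n$ matrix $Q$ with entries in $\{0,1\}$ all of whose strong linearizations satisfy $m+n=\Omega(n^{4/3}/\log^3N)$. In particular, for fixed $0<\varepsilon\leq1/3$, a strong linearization with $O(n^{4/3-\varepsilon})$ general constraints has $2^{\Omega(n^{\varepsilon/3})}$ variables.
\end{corollary}
\begin{proof}
We may assume that $n$ is large. Take the largest power of two $p$ for which $H_p$ has at most $n$ vertices, add isolated vertices, and let $Q$ be the adjacency matrix. The graph has $\Omega(n^{4/3})$ edges, and Theorem~\ref{main} applies.
\end{proof}

\section{Branch-and-bound}

A model that is weaker than GW might still recover after a few branching steps. We now show that, in the worst case, almost complete enumeration is needed.

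A {\it branch-and-bound tree} for $(P,z)$ and $c$ is a binary tree in which the two children of each internal node fix some variable $x_i$ to $0$ and to $1$. At each leaf, the LP bound under the accumulated fixings must be at most the optimal value of the QUBO. The branching variables may be chosen by any rule, and the optimal value may be known in advance.

Taking disjoint copies of a small instance is a standard way of forcing a large tree; see for example~\cite{basu}. Here the general constraints can be shared among the copies, so the copies have to be analysed together.

\begin{theorem}\label{bb}
There is an absolute constant $C'$ such that, for all $n\leq m\leq N$, some $n\times n$ matrix $Q$ with entries in $\{0,1\}$ has the following property. For every linearization $(P,z)$ of $Q$ of size at most $N$ with at most $m$ general constraints, there is an integer vector $c$ such that
\begin{enumerate}
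\item[(a)] $\obj(\overline{GW},c)$ equals the optimal value of the QUBO, and
\item[(b)] every branch-and-bound tree for $(P,z)$ and $c$ has at least $2^{k/2}$ leaves, where
\[
k=\left\lfloor\frac{n^4}{C'm^3\log^9N}\right\rfloor .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $p$ be the least power of two with $p\geq2^{17}C_0(m/n)\log^3N$. The graph $H_p$ has $h\leq8p^3$ vertices and $\mu=(p+1)^2(p^2+1)=h(p+1)/2$ edges. Put $t=\lfloor n/h\rfloor$. Then $t\geq k$ for a suitable $C'$. If $t=0$, take $Q=0$ and $c=0$. Otherwise $th\geq n/2$, and we let $Q$ be the adjacency matrix of $t$ disjoint copies of $H_p$ together with $n-th$ isolated vertices.

Let $E_i$ be the edge set of the $i$th copy. Put $\ell_0(x)=2\sum_{uv}x_u$, where the sum is over all edges. For $S=(u_1v_1,\ldots,u_tv_t)\in E_1\times\dots\times E_t$, the function
\[
\ell_S(x)=\ell_0(x)+2\sum_{i=1}^t(x_{v_i}-x_{u_i})
\]
is a basic roof. Define the integer vector $c^S$ by $(c^S)^Tx=-\ell_S(x)$. The bound of GW for $c^S$ is $0$, and $x=0$ attains it. So (a) holds for every $c^S$. Suppose, for a contradiction, that every $c^S$ admits a tree with fewer than $2^{t/2}$ leaves.

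{\it Many objectives share a face.} Consider the $2^t$ binary points that are constant on each copy and zero on the isolated vertices. In the tree for $c^S$, some leaf contains more than $2^{t/2}$ of them. This leaf fixes variables in fewer than $t/2$ copies, and within one copy all the fixed values agree. Give $S$ a label in $\{0,1,*\}^t$ that records this value for each such copy and has a star for every other copy.

Some set $\mathcal X$ of at least $3^{-t}\mu^t$ tuples has a common label. Let $P_1$ be obtained from $P$ by fixing each unstarred copy entirely to its recorded value and the isolated vertices to zero. Then $P_1$ lies in the relaxation at the chosen leaf of each $S\in\mathcal X$. Hence
\begin{equation}\label{leaf}
z\leq\ell_S(x)\quad\text{on $P_1$, for all }S\in\mathcal X.
\end{equation}

{\it Varying one edge at a time.} For $I\subseteq\{1,\ldots,t\}$, let $\mathcal X_I$ be the projection of $\mathcal X$ onto the coordinates in $I$, and let $\delta(I)=|\mathcal X_I|/\mu^{|I|}$. Note that $3^{-t}\leq\delta(I)\leq1$. Start with the set $I$ of starred copies. As long as some $j\in I$ has $\delta(I\setminus\{j\})\geq81\,\delta(I)$, remove it. There are at most $t/4$ removals. So we end with $|I|\geq t/4$ and
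\[
|\mathcal X_I|>\frac{\mu}{81}\,|\mathcal X_{I\setminus\{j\}}|\quad\text{for all }j\in I.
\]

For $S\in\mathcal X_I$ and $j\in I$, let $F_j(S)$ be the set of edges $e\in E_j$ such that replacing the $j$th entry of $S$ by $e$ gives a member of $\mathcal X_I$. By the Cauchy--Schwarz inequality, the average of $|F_j(S)|$ over $S\in\mathcal X_I$ is at least $|\mathcal X_I|/|\mathcal X_{I\setminus\{j\}}|$. So some $S^0=(u^0_iv^0_i)_{i\in I}\in\mathcal X_I$ satisfies
\[
\sum_{j\in I}|F_j(S^0)|\geq|I|\mu/81.
\]

Let $G$ be the union of the copies $i\in I$, with each $v^0_i$ and all its neighbours deleted. This deletes $(p+1)^2\leq\mu/162$ edges from each copy. Let $F$ consist of the edges of $G$ that lie in some $F_j(S^0)$. Then
\begin{equation}\label{many}
|F|\geq\frac{|I|\mu}{162}\geq\frac{t\mu}{648}\geq\frac{np}{2592}>48\,C_0\,m\log^3N.
\end{equation}

{\it Applying Lemma~\ref{lp}.} Obtain $P_2$ from $P_1$ by fixing to zero every variable $x_i$ outside $G$ that is not yet fixed, and by adding the equation $z=\ell_0(x)$.

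Let $A$ be local in $G$, and extend $x^A$ by the fixed values. No vertex of $A$ is adjacent to any $v^0_i$. So this binary point satisfies $x_u\leq x_v$ on every edge of every copy, and hence $x^TQx=\ell_0(x)$. By~\eqref{valid}, hypothesis (i) holds for $P_2$.

Let $uv\in F\cap E_j$. Choose $S\in\mathcal X$ whose $j$th entry is $uv$ and which agrees with $S^0$ on $I\setminus\{j\}$. On $P_2$, the copies outside $I$ are constant, and $x_{u^0_i}=x_{v^0_i}=0$ for $i\in I$. So $\ell_S=\ell_0+2(x_v-x_u)$ on $P_2$, and~\eqref{leaf} gives $x_u\leq x_v$. This is hypothesis (ii).

Lemma~\ref{lp} gives $|F|\leq2C_0(m+1+n)\log^3(N+1)\leq48\,C_0\,m\log^3N$, which contradicts~\eqref{many}.
\end{proof}

Consider any rule that assigns to each $Q$ a polynomial-size linearization with $O(n)$ general constraints. Examples are Glover's model and the aggregated models of~\cite{pk} with $O(n)$ general constraints, for any multipliers determined by $Q$. By Theorem~\ref{bb}, the rule needs $2^{\Omega(n/\log^9n)}$ nodes on some instances that GW solves at the root. With $O(n^{4/3-\varepsilon})$ general constraints, the bound is $2^{\Omega(n^{3\varepsilon}/\log^9n)}$.

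\section{Other integer programming models}

Punnen and Kaur~\cite{pk} suggest applying aggregation to the stable set problem as well. The $n$ constraints $\sum_{j\in\Gamma(i)}x_j\leq|\Gamma(i)|(1-x_i)$ describe the stable sets of a graph among the binary points. The convex hull cannot be compressed in a similar way.

\begin{corollary}
Let $G=(U\cup V,E)$ be a bipartite graph on $n$ vertices with girth at least eight. If a polyhedron of size $N$ with $m$ general constraints has the stable set polytope of $G$ as a coordinate projection, then $m+n\geq|E|/(2C_0\log^3N)$.
\end{corollary}
\begin{proof}
Complement the variables $x_v$, $v\in V$. The edge inequalities become $x_u\leq x_v$, and the stable set $A\cup(V\setminus\Gamma(A))$ becomes $x^A$. Apply Lemma~\ref{lp} with $F=E$.
\end{proof}

Let us finally turn to the parameter studied in~\cite{cdf}. The {\it perfectly matchable subgraph polytope} $\operatorname{PM}(G)\subseteq\R^n$ is the convex hull of the incidence vectors of the vertex sets of the matchings of $G$, the empty matching included. For bipartite $G$ it is a linear image of the matching polytope, which has $|E|$ variables and $|E|+n$ inequalities~\cite{bp}.

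\begin{theorem}\label{vars}
Let $G=(U\cup V,E)$ be a bipartite graph on $n$ vertices with girth at least eight, and let $N\geq n$. Suppose $\operatorname{PM}(G)$ is an affine image of a polyhedron $P\subseteq\R^d$ defined by equations and at most $N$ inequalities. Then
\[
d+n+1\geq\frac{|E|}{C_0\log^3N}.
\]
\end{theorem}
\begin{proof}
Let $\varphi$ be the affine map, and write the inequalities of $P$ as $g_k\geq0$ with $g_k$ affine. For $A\subseteq U$, the function $h_A(x)=\sum_{v\in\Gamma(A)}x_v-\sum_{u\in A}x_u$ is nonnegative on $\operatorname{PM}(G)$. By Farkas' lemma, $h_A\circ\varphi=\eta_0+\sum_k\eta_kg_k$ on $P$, with all coefficients nonnegative. Evaluating at a preimage of the origin shows that $\eta_0=0$.

For each edge $e$, choose $y^e\in P$ that maps to the incidence vector of the two ends of $e$. Then $h_A(\varphi(y^e))=s^A_e$. So the nonnegative vectors $(g_k(y^e))_{e\in E}$ generate a cone that contains every $s^A$. They span a space of dimension at most $d+1$, and Theorem~\ref{rank} applies with $F=E$.
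\end{proof}

For $G=H_p$, this is a $0/1$ polytope in $\R^n$ that has a formulation of size $O(n^{4/3})$, while every formulation with polynomially many inequalities has $\Omega(n^{4/3}/\log^3n)$ variables.

\section*{Conclusion}

Aggregation can preserve the validity of the standard linearization and its bound for one objective. We have shown that, for bipartite supports of girth at least eight, neither aggregation nor any other polynomial-size reformulation can preserve its strength for all objectives with substantially fewer general constraints. The resulting loss in branch-and-bound can be exponential in $n/\log^9n$.

Two questions remain open. The worst-case number of general constraints in a polynomial-size strong linearization is now known to lie between $\Omega(n^{4/3}/\log^3n)$ and $O(n^2)$, and we have not determined the exponent. Also, our arguments concern exact bounds and exact pruning. They do not quantify the gap left by a model with few general constraints.

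\end{document}
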